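# Tangent Recovery at Vanishing Density: A Sharp Identifiability Threshold and Minimax Exponents for Score Jets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral calibration reads the tangent space of a data manifold from the leading eigenspace of a Gaussian denoiser's Jacobian. Herter showed that it survives a finite-type zero of the density. We determine how much vanishing this method and its higher-order analogues can survive. Let the data lie on a smooth closed $k$-manifold, with a $C^s$ density that vanishes to order at most $m$. Suppose that the first $n=2r$ derivatives of the noisy log-density are known exactly at one query within the noise level $\sigma$ of the manifold. For $k\ge n$, the tangent space is uniformly recoverable as $\sigma\to0$ if and only if
$$m+3<(r+1)(s+3).$$
In particular, for $k\ge2$, spectral calibration is consistent exactly when $m<2s+3$, and no function of the denoiser value and Jacobian does better. At the threshold, two fixed manifolds that cross at a right angle have identical derivatives along a sequence of noise levels. The same happens for $C^\infty$ densities with one flat zero. For $k\ge n$ and all $s,m\ge0$, we also find the minimax posterior-averaged tangent error up to logarithms. For smooth densities with zeros of order at most an even $m\ge2$, it is $\sigma^{\,n-\min(m,n)/2}$. The upper bounds hold in every dimension.

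## 1 Introduction

The Jacobian $H_\sigma$ of a Gaussian denoiser is a normalized posterior covariance. Herter [6] proved that at a density zero with a polynomial leading jet, the eigenvalues of $H_\sigma$ are distorted but its top-$k$ eigenspace still tends to the tangent space. For queries within $O(\sigma)$ of such a zero, the error of this *spectral calibration* is $O(\sigma)$.

That analysis needs a Taylor expansion of the density through its vanishing order, and it concerns one estimator. It leaves open whether the tangent space is still encoded in the denoiser when the vanishing order exceeds the smoothness. It also leaves open whether another estimator, or further derivatives, would be more accurate.

We answer both questions for any even number $n\le k$ of log-density derivatives at one query. Theorem 4.1 gives the exact boundary between recovery and non-identifiability. Theorem 4.2 gives the optimal power of $\sigma$ for every smoothness and vanishing order. Each lower bound is a pair of laws whose observed derivatives agree exactly, so it applies to every estimator.

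The obstruction is a thin curved ridge of mass near the zero. Finite smoothness lets the ridge dominate the posterior, and its bending can then imitate a tangent direction. The upper bound at the threshold comes from a weighted Markov inequality that limits this concentration. For the lower bound, we bend the ridge at every polynomial order. This prevents high moments from amplifying the small mass that must remain off the ridge.

> **What the Jacobian can survive.** For $k\ge2$, spectral calibration tolerates every vanishing order below $2s+3$. From that order on, the denoiser value and Jacobian at the query need not determine the tangent space. In dimension $k\ge n$, each further pair of derivatives moves the threshold by exactly $s+3$.

## 2 Related work

**Geometry from score derivatives.** Tangent and normal spaces are extracted from scores in [7, 11]. Chen, Li and Yao [4] obtain tangent error $O(\sigma^2)$ for the uniform law, and estimate curvature from third derivatives. Brosse and Dalalyan [3] expand the score near boundaries and corners under a positive density lower bound. The closest work is Herter [6], whose setting and notation we adopt. Its flat one-dimensional example has a divergent eigenvalue. In our flat example the tangent space itself is lost.

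Zhao and Ni [12] observe that different symmetric junctions of rays share a one-point Hessian and low-order angular moments. Our supports are smooth manifolds, and the indistinguishability comes from the density. The relation between denoiser derivatives and higher posterior moments is known [9].

**Polynomial fitting and degenerate weights.** The estimator of Section 5 is a posterior-moment version of the local polynomial fit of Aamari and Levrard [1], who assume a density bounded below. Gaïffas [5] studies noisy one-dimensional regression with a vanishing design density. Markov–Bernstein inequalities for doubling weights are due to Mastroianni and Totik [10]. Our weights need not be doubling, and Lemma A.2 quantifies the resulting loss.

**Lower bounds.** Moment matching is a standard lower-bound method [8]. Comparing two models with the same exact data is the basic principle of optimal recovery [2]. Here the matched measures must lie on different smooth manifolds and obey both a smoothness bound and a mass bound.

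## 3 Setup and exact score identities

Fix integers $1\le k<d$ and $n=2r\ge2$, and reals $s,m\ge0$ and $K\ge1$. For $s>0$, the $C^s$ norm controls the derivatives of order less than $s$, and the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. For $s=0$ it is the supremum norm.

**Definition 3.1 (Model class).** The class $\mathcal C(s,m)$ consists of probability measures $\mu$ on compact embedded $k$-manifolds $\mathcal M\subset\mathbb R^d$ without boundary, of diameter at most $K$, such that for every $p\in\mathcal M$:

1. $\mathcal M\cap B(p,1/K)$ is covered by a normal graph chart $F_p(z)=p+U_pz+g_p(z)$ over $T_p\mathcal M$, defined for $|z|<1/K$, with $\|g_p\|_{C^{n+s+3}}\le K$;
2. the density $a_p$ of $\mu$ in this chart satisfies $\|a_p\|_{C^s}\le K$;
3. $\mu(B(p,t))\ge t^{k+m}/K$ for $0<t\le1/K$.

Condition 3 is what we mean by vanishing to order at most $m$. A smooth density on a smooth closed manifold, with zeros of finite type at most $m$, belongs to the class for every $s$ once $K$ is large.

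Let $X\sim\mu$, and let $Y_\sigma$ be $X$ plus independent $\mathcal N(0,\sigma^2I)$ noise, with density $p_\sigma$. Put
$$D_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y),\qquad H_\sigma=\nabla D_\sigma .$$
Write $\mathcal P_k$ for a top-$k$ spectral projector, $P_x$ for the projector onto $T_x\mathcal M$, and $\pi$ for nearest-point projection. A pair $(\mu,y)$ is *admissible* if $\mu\in\mathcal C(s,m)$ and $\operatorname{dist}(y,\mathcal M)\le\sigma$. Its *$n$-jet* is $(y,\nabla\log p_\sigma(y),\dots,\nabla^n\log p_\sigma(y))$. Thus the $2$-jet is equivalent to $(y,D_\sigma(y),H_\sigma(y))$.

Expanding the square in the Gaussian kernel gives
$$\log\frac{p_\sigma(y+\sigma^2\xi)}{p_\sigma(y)}+\frac{\sigma^2|\xi|^2}{2}=\log\mathbb E\big[e^{\langle\xi,X-y\rangle}\mid Y_\sigma=y\big].$$
Hence, given $y$ and $\sigma$, the $n$-jet and the posterior moments of order at most $n$ determine each other.

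**Definition 3.2 (Calibration and risk).** A *calibration of order $n$* is any rule that maps $\sigma$ and the $n$-jet to a matrix field $\widehat Q$ on $\mathbb R^d$ with Lipschitz constant at most $\sigma^{-1/2}$. Its error and the minimax risk are
$$\operatorname{Err}=\mathbb E\big[\|\widehat Q(X)-P_X\|_{\rm op}^2\mid Y_\sigma=y\big]^{1/2},\qquad \mathcal R_n(\sigma)=\inf_{\text{rules}}\ \sup_{\text{admissible}}\operatorname{Err}.$$

Constant fields such as $\mathcal P_k(H_\sigma(y))$ are allowed. The Lipschitz restriction prevents a rule from assigning unrelated answers to two nearly coincident manifolds. All our estimators have bounded Lipschitz constants. Constants below depend only on $k,d,n,s,m,K$, and $\sigma$ is sufficiently small.

## 4 The threshold and the minimax exponent

Set
$$m^*=(r+1)(s+3)-3 .$$

**Theorem 4.1 (Identifiability threshold).**

*(a) If $m<m^*$, some calibration of order $n$ satisfies $\|\widehat Q(y)-P_{\pi(y)}\|_{\rm op}\to0$ uniformly over admissible pairs. For $n=2$, spectral calibration does so.*

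*(b) Let $k\ge n$ and let $K$ be sufficiently large. There are two fixed laws in $\mathcal C(s,m^*)$ and a sequence $\sigma_j\downarrow0$ with the following properties. Both densities vanish only at the origin. The tangent projectors there are at distance $1$. The $n$-jets at the origin coincide for every $\sigma_j$.*

*(c) For $k\ge n$, there are also two laws with the three properties in (b) whose manifolds and densities are $C^\infty$. Their zero is infinitely flat.*

In (b) and (c), every rule has error at least $1/2$ at the query, for one of the two laws and infinitely many $j$. For $C^3$ densities, the regularity assumed in [7], the thresholds for $n=2,4,6$ are $m^*=9,15,21$.

To state the rates, put $m_0=2\lfloor m/2\rfloor$ and $\Delta=(\min\{s,n+1\}-m_0)_+$, and define
$$\gamma=\begin{cases}\Big(r+1-\dfrac{m+3}{s+3}\Big)_+,& m\ge s,\\[3mm] \displaystyle\max_{j\in\{1,\dots,n-1\}}\min\{j,\;n-j+\Delta\},& m<s.\end{cases}\tag{1}$$

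**Theorem 4.2 (Minimax exponent).** *In every dimension,*
$$\mathcal R_n(\sigma)\le C\sigma^\gamma\log^C(1/\sigma).$$
*If $k\ge n$ and $K$ is sufficiently large, then $\mathcal R_n(\sigma)\ge c\,\sigma^\gamma$. The lower bound already holds for queries on the manifold.*

Evaluating (1) for smooth densities gives the answer in the finite-type setting of [6].

**Corollary 4.3 (Cost of a finite-type zero).** *Let $m\ge2$ be even, $s>m$, $s\ge n+1$ and $k\ge n$, with $K$ sufficiently large. Up to logarithmic factors,*
$$\mathcal R_n(\sigma)\asymp\sigma^{\,n-\min(m,n)/2}.$$

> **Two regimes.** For smooth densities, each two further orders of vanishing beyond the second cost one power of $\sigma$, until the exponent reaches $n/2$. Once the vanishing order exceeds the smoothness, the exponent falls linearly from $n/2$ to zero.

Appendices A and B prove the upper bounds. Appendices C to E prove the lower bounds and Theorem 4.1(b,c).

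## 5 Polynomial and spectral calibration

Consider the maps
$$\Phi(x)=(I-\Pi)(x-y)-q(\Pi(x-y)).$$
Here $\Pi$ is an orthogonal projector of rank $k$, and $q:\operatorname{range}\Pi\to\ker\Pi$ is a polynomial of degree at most $r$ with no linear term. The coefficients of $q$ are bounded by a sufficiently large constant.

Let $\widehat\Phi$ minimize $\mathbb E[|\Phi(X)|^2\mid Y_\sigma=y]$. This objective depends only on the $n$-jet. *Polynomial calibration* returns the projector $\widehat Q(x)$ onto $\ker D\widehat\Phi(x)$ for $|x-y|\le1$, extended by radial retraction. For $r=1$ the minimization is principal component analysis, so $\widehat Q=\mathcal P_k(H_\sigma(y))$.

**Proposition 5.1 (Polynomial calibration).** *Let $w=\sigma^{\max\{1,(m+3)/(s+3)\}}$. Uniformly over admissible pairs,*
$$\operatorname{Err}\le C\,\frac{\sigma^{r+1}}{w}\log^C(1/\sigma),\qquad \|\widehat Q(y)-P_{\pi(y)}\|_{\rm op}\le \operatorname{Err}+C\sigma\sqrt{\log(1/\sigma)} .$$

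This proves Theorem 4.1(a), and the upper bound of Theorem 4.2 when $m\ge s$. Together with the lower bound, it shows that for $k\ge2$ spectral calibration attains the order-two minimax exponent for every $s$ and $m$.

The pointwise $O(\sigma)$ rate of [6, Theorem 4.6] is also unimprovable.

**Proposition 5.2 (Quadratic zeros).** *Let $m\ge2$, let $k$ and $s$ be arbitrary, and let $K$ be sufficiently large. Every estimator of $P_{\pi(y)}$ from the $2$-jet has error at least $(1-o(1))\sigma$ on some admissible pair with a smooth density.*

## 6 Limitations and scope

**Dimension and parity.** Sharpness is proved for even $n\le k$. We do not determine the threshold for $n>k$. An odd order lies between its two even neighbours. We have not optimized the logarithms.

**Observation model.** The derivatives are exact and come from one query and one noise level. The lower bounds do not cover rules that combine several queries or noise levels. The upper bounds do not include learning error.

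**Worst-case rates.** The rate lower bounds use laws that depend on $\sigma$. They are therefore compatible with the fixed-law asymptotics of [6]. The examples of Theorem 4.1 are fixed laws.

## 7 Conclusion

Full support does not guarantee that finitely many score derivatives at a point identify the tangent space, even for a $C^\infty$ density. For $n=2r\le k$, identifiability is decided by whether $(m+3)/(s+3)$ is below $r+1$. At order two, spectral calibration reaches both this threshold and the optimal exponent.

## A Proof of the polynomial calibration bound

### A.1 Localization

Let $\lambda=A\sqrt{\log(1/\sigma)}$, with $A$ a large constant. In Appendices A and B, the symbol $\lesssim$ hides constants and powers of $\lambda$.

Move $y$ to the origin and rotate so that $T_{\pi(y)}\mathcal M=\mathbb R^k\times\{0\}$. Near the origin, $\mathcal M$ is a graph $(z,g(z))$ carrying a density $a(z)$. On the cube $\Omega=[-\lambda\sigma,\lambda\sigma]^k$ we have $|g|\le2\sigma$. Condition 3 gives
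$$Z:=\int e^{-|x|^2/2\sigma^2}\,d\mu\ge c\sigma^{k+m}.$$

Points of $\mathcal M$ outside the graph over $\Omega$ have $|x|\ge\lambda\sigma$. Their posterior mass is therefore $O(\sigma^{A^2/2-k-m})$. All integrands below, with test polynomials normalized, are bounded by fixed powers of $1/\sigma$. We take $A$ so large that these points contribute $O(\sigma^{2n+2})$, and omit them.

### A.2 A weighted Markov inequality

**Lemma A.1.** *Let $I$ be a cube and let $T,b$ be polynomials of bounded degree. If $a\ge0$ and $|a-b|\le\varepsilon$ on $I$, then*
$$\frac1{|I|}\int_IT^2a\ \ge\ \sup_IT^2\,\big(c\sup_I|b|-\varepsilon\big).$$

*Proof.* We have $a\ge|b|-\varepsilon$. Rescale $I$ to the unit cube. The map $(T,b)\mapsto\int T^2|b|$ is continuous and positive on a product of two finite-dimensional unit spheres, so it has a positive minimum there. $\square$

**Lemma A.2.** *Write $\|T\|_a^2=\int_\Omega |T|^2a\,e^{-|z|^2/2\sigma^2}dz$. Every polynomial $T$ of degree at most $r$ satisfies $\|\nabla T\|_a\lesssim w^{-1}\|T\|_a$.*

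*Proof.* Let $z_0$ maximize $|T|$ on $\{|z|\le\sigma\}$. By equivalence of norms, $|T|\ge|T(z_0)|/2$ on $B(z_0,c\sigma)$, and $\sup_\Omega|\nabla T|\lesssim|T(z_0)|/\sigma$. Condition 3 at the point over $z_0$ then gives
$$\sup_\Omega|\nabla T|^2\lesssim\sigma^{-k-m-2}\|T\|_a^2.\tag{2}$$

Fix a coordinate direction and a line in that direction on which $T\not\equiv0$. Cut its intersection with $\Omega$ into intervals of equal length $\delta\in[w/2\lambda,\,w/\lambda]$. Since $w\le\sigma$, the Gaussian factor varies by a bounded ratio on each interval. There are three cases for an interval $I$.

*High density.* Suppose $\sup_Ia\ge C_1\delta^s$, with $C_1$ large. Apply Lemma A.1 with $b$ a Taylor polynomial of $a$, or with $b=0$ if $s=0$. It gives $\int_IT^2a\ge c\delta\sup_IT^2\sup_Ia$. Since $\sup_I|T'|\le C\delta^{-1}\sup_I|T|$, we get $\int_IT'^2a\le C\delta^{-2}\int_IT^2a$.

*No nearby root.* If every complex root of $T$ on the line is at distance at least $\delta$ from $I$, then $|T'/T|\le r/\delta$ on $I$.

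*Remaining intervals.* There are at most $4r$ of them, and $a\le C_1\delta^s$ on each.

Sum over the intervals and integrate over the other $k-1$ coordinates. By (2),
$$\|\partial_iT\|_a^2\lesssim w^{-2}\|T\|_a^2+w^{s+1}\sigma^{k-1}\sup_\Omega|\nabla T|^2\lesssim\big(w^{-2}+w^{s+1}\sigma^{-m-3}\big)\|T\|_a^2 .$$
The definition of $w$ gives $w^{s+3}\le\sigma^{m+3}$, which finishes the proof. $\square$

### A.3 Proof of Proposition 5.1

The degree-$r$ Taylor polynomial of $g$ is a feasible choice of $q$. Hence $h(z)=\widehat\Phi(z,g(z))$ has posterior $L^2$ norm $\lesssim\sigma^{r+1}$.

The derivatives of $h$ through order $r+1$ are bounded. Its degree-$r$ Taylor polynomial $T$ therefore satisfies $|h-T|\lesssim\sigma^{r+1}$ and $|Dh-DT|\lesssim\sigma^r$ on $\Omega$. The posterior density on $\Omega$ is comparable to $Z^{-1}a\,e^{-|z|^2/2\sigma^2}$. Lemma A.2, applied to each component of $T$, shows that $Dh$ has posterior $L^2$ norm $\lesssim\sigma^{r+1}/w$.

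The matrix $D\widehat\Phi(x)$ has rank $d-k$, and its nonzero singular values are at least one. For a unit vector $e$ tangent to $\mathcal M$ at $x=(z,g(z))$, it follows that
$$\operatorname{dist}(e,\ker D\widehat\Phi(x))\le|D\widehat\Phi(x)e|\le\|Dh(z)\|_{\rm op}.$$
Both spaces have dimension $k$, so $\|\widehat Q(x)-P_x\|_{\rm op}\le\|Dh(z)\|_{\rm op}$. This is the first claim. The second follows because both fields have bounded Lipschitz constants and the posterior mean of $|X-y|$ is $O(\lambda\sigma)$. $\square$

## B The upper bound for $m<s$

### B.1 The effective order is even

We claim that
$$Z\ge c\sigma^{k+m_0}.\tag{3}$$
By Lemma A.1 with $T=1$ on $[-\sigma,\sigma]^k$, it suffices to show that some Taylor coefficient of $a$ of order at most $m_0$ is bounded away from zero, uniformly over the class.

Suppose not. Arzelà–Ascoli then gives a nonnegative $C^s$ function $a$ that vanishes through order $m_0$ and satisfies $\int_{|z|\le t}a\ge t^{k+m}/K$. If $m_0+1<s$, its Taylor term of odd degree $m_0+1$ also vanishes, by nonnegativity. In either case $a=O(|z|^{\min\{s,m_0+2\}})$. This contradicts the mass bound, because $m<\min\{s,m_0+2\}$.

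### B.2 Two laws with the same jet

Let $\mu_1,\mu_2$ be admissible at $y=0$ and have the same $n$-jet. By Proposition 5.1 with $r=1$, their tangent projectors at the nearest points differ by $\lesssim\sigma$. In the coordinates of A.1 for $\mu_1$, both manifolds are therefore graphs $g_i$ over $\Omega$. These graphs have bounded derivatives and satisfy $|g_i|\le2\sigma$. Their densities $a_i$ are bounded in $C^s$.

For $u\in[-\lambda,\lambda]^k$, set
$$v_i(u)=g_i(\sigma u)/\sigma,\qquad h=v_1-v_2,\qquad E=\sup|h|.$$
The posterior densities of $u$ are
$$W_i=\alpha_i\,e^{-(|u|^2+|v_i|^2)/2},\qquad \alpha_i(u)=\sigma^ka_i(\sigma u)/Z_i .$$
For a polynomial $T$ in $u$, let $\|T\|$ denote its coefficient norm.

By (3), $\alpha_2$ differs by $\lesssim\sigma^{s-m_0}$ from a polynomial of degree less than $s$. That polynomial has norm at least $c$, since $\int W_2\ge1/2$. Lemma A.1 on $[-1,1]^k$ gives
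$$\int|T|^2W_2\ge c\|T\|^2\qquad(\deg T\le n).\tag{4}$$

**The weights are close.** We show that
$$\int|W_1-W_2|\lesssim\sigma^\Delta+E.\tag{5}$$
This is trivial if $\Delta=0$. Otherwise, (3) and Taylor's theorem give a polynomial $b$ of degree at most $n$ with $|\alpha_1-\alpha_2-b|\lesssim\sigma^\Delta$. Also,
$$W_1-W_2=(\alpha_1-\alpha_2)e^{-(|u|^2+|v_1|^2)/2}+O(E)\,W_2 .$$
Integrate this identity against $b$. The moments of order at most $n$ agree, so $\|b\|^2\lesssim\|b\|(\sigma^\Delta+E)$. Substituting back gives (5).

**The graphs are close.** Fix $1\le j\le n-1$. Let $V$ be the Taylor polynomial of $v_1$ of degree $n-j$, and let $T$ be that of $h$ of degree $j$. Then
$$|v_1-V|\lesssim\sigma^{n-j},\qquad |h-T|+|Dh-DT|\lesssim\sigma^j .$$
The polynomial $\langle v-V(u),T(u)\rangle$ in $(u,v)$ has degree at most $n$. Equating its two posterior means gives
$$\int\langle h,T\rangle W_2=\int\langle v_1-V,T\rangle(W_2-W_1).$$
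By (4) and (5), $\|T\|\lesssim\sigma^j+\sigma^{n-j}(\sigma^\Delta+E)$. Since $E\lesssim\|T\|+\sigma^j$ and $n-j\ge1$, the term containing $E$ can be absorbed. Hence
$$\sup_\Omega|Dg_1-Dg_2|=\sup|Dh|\lesssim\sigma^{\min\{j,\,n-j+\Delta\}}.$$

Now let the rule select any admissible law with the observed jet. It returns that law's tangent projector as a function of $z$, extended outside $\Omega$ by nearest-point retraction. Optimizing over $j$ proves the upper bound in Theorem 4.2. $\square$

## C Tools for exact moment matching

We work in $\mathbb R^{k+1}\subset\mathbb R^d$ with query $y=0$. Write $x=(z,x_{k+1})=\sigma(u,v)$.

### C.1 Closing a graph

Fix a smooth closed hypersurface $\mathcal M_0$, invariant under $O(k)$ acting on $z$. Choose it to meet a tall cylinder over $\{|z|\le3\sqrt k\}$ exactly in the flat disc $x_{k+1}=0$. Let $\chi_0$ be a radial cutoff that equals $1$ on $\{|z|\le\sqrt k\}$ and is supported in $\{|z|\le2\sqrt k\}$.

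For a polynomial $g$ of bounded degree with bounded coefficients, replace the disc by the graph of $\chi_0g$. The resulting manifolds $\mathcal M$ satisfy condition 1 with a uniform $K$.

Let $\nu$ be the image on $\mathcal M$ of the volume of $\mathcal M_0$, so that $\nu=dz$ on the graph. Let $|x|_0$ be the norm of the point of $\mathcal M_0$ corresponding to $x$. The measure $|x|_0^m\nu$ satisfies condition 3 up to a constant, because a fixed fraction of each ball of radius $t$ has $|x|_0\ge ct$. It satisfies condition 2 when $m\ge s$.

Outside the graph over $\{|z|\le\sqrt k\}$, the Gaussian kernel is at most $e^{-1/2\sigma^2}$. That part contributes exponentially little to the bounds below, but we retain it in all exact equations.

### C.2 Reflection

Let $S$ be an orthogonal involution. Suppose every polynomial $P$ of degree at most $n$ with $P\circ S=-P$ has posterior mean zero under $\mu$. Then $\mu$ and $S_\#\mu$ have the same $n$-jet.

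Suppose also that near the origin the two supports are graphs $g,g'$ with bounded slopes, and that both posterior laws of $z$ on these graphs dominate $c\,\omega$, for a probability measure $\omega$. By the triangle inequality, every calibration has
$$\operatorname{Err}\ge c\|\nabla g-\nabla g'\|_{L^2(\omega)}-C\sigma^{-1/2}\|g-g'\|_{L^2(\omega)}\tag{6}$$
for one of the two laws.

### C.3 Chains

Fix $\theta\in(0,1]$. Take variables $\xi,t_2,\dots,t_J$ and any further free variables. Define the *chain*
$$G_i=\theta^{-i}\Big(\xi-\sum_{l=2}^i\theta^{l-1}t_l^{\,l}\Big),\qquad1\le i\le J .$$
It satisfies
$$\xi=\theta G_1,\qquad G_{i-1}=t_i^{\,i}+\theta G_i\quad(2\le i\le J).\tag{7}$$

A monomial in the $t_i$, the $G_i$ and the free variables is *reduced* if the exponent of $t_i$ is less than $i$ for $2\le i\le J$. Its *weight* counts $G_i$ as $i$ and every other variable as $1$. Its *shadow* is obtained by replacing $G_{i-1}$ with $t_i^{\,i}$ for $2\le i\le J$, keeping $G_J$ as a variable.

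**Lemma C.1.** *Every polynomial of degree at most $N$ is a linear combination of reduced monomials of weight at most $N$. Distinct reduced monomials have distinct shadows. The same holds for two chains in disjoint variables.*

*Proof.* Substitute $\xi=\theta G_1$, and then repeatedly substitute $t_i^{\,i}=G_{i-1}-\theta G_i$. No step raises the weight. Each repeated step lowers the degree in $t$, so the process ends. The exponents of $t_i$ and $G_{i-1}$ are recovered from the shadow by division with remainder by $i$. $\square$

## D The lower bound for $m\ge s$

The classes increase with $m$, so we may assume $s\le m\le m^*$.

### D.1 The manifold

Let $\theta_0$ be a small constant, and set
$$\theta=\min\big\{\theta_0,\ \sigma^{(m-s)/(r(s+3))}\big\},\qquad \epsilon=(\sigma/\theta)^r .$$
Then $\theta\ge\sigma$ and $\sigma^\gamma\le\epsilon\le1$.

Since $k\ge2r$, we can write $u=(u_1,\tau,t,t',u'')$, where $t=(t_2,\dots,t_r)$ and $t'=(t_2',\dots,t_r')$. Put
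$$\xi=\tfrac12(u_1+v/\epsilon),\qquad \xi'=\tfrac12(u_1-v/\epsilon),\qquad \phi(t)=\sum_{l=2}^r\theta^{l-1}t_l^{\,l}.$$
Form the chains of length $r$ for $(\xi,t)$ and $(\xi',t')$, and call their last members $G$ and $G'$. Let $S$ exchange $t$ with $t'$ and send $v$ to $-v$. It is orthogonal and exchanges the two chains.

Define $\mathcal M$ near the origin by $G'=\tau^{r+1}$, that is,
$$v=\epsilon\big(u_1-2\phi(t')-2\theta^r\tau^{r+1}\big).\tag{8}$$
In unscaled coordinates, the coefficient of degree $l\le r+1$ has size at most $2\epsilon(\theta/\sigma)^{l-1}\le2$. So C.1 applies.

On this graph we use the coordinates $\zeta=(G,\tau,t,t',u'')$. They satisfy
$$u_1=\phi(t)+\phi(t')+\theta^r(G+\tau^{r+1}),\qquad dz=\sigma^k\theta^r\,d\zeta .$$

### D.2 A limiting solution

The map $S$ permutes the reduced monomials of weight at most $n$. Form one difference $e-e\circ S$ for each two-element orbit, and list these differences as $e_1,\dots,e_N$. By Lemma C.1, their span contains every $S$-odd polynomial of degree at most $n$.

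Let $e_i^0(\zeta)$ be the shadow of $e_i$, evaluated at $G'=\tau^{r+1}$. It does not depend on $\sigma$ or $\theta$. By (7), $e_i=e_i^0+O(\theta)$ on the graph, uniformly for bounded $\zeta$.

*The $e_i^0$ are linearly independent.* The shadows themselves are independent by Lemma C.1. A combination of them that vanishes at $G'=\tau^{r+1}$ also vanishes at $G=\tau^{r+1}$, by antisymmetry. It is then divisible by $(G-\tau^{r+1})(G'-\tau^{r+1})$, which has degree $n+2$ in $\tau$. Its own degree in $\tau$ is at most $n$, so it is zero.

*Some smooth compactly supported probability density $\psi(\zeta)$ annihilates every $e_i^0$.* Give $\tau$ a smooth density supported in $[1,2]$. Let $f(\tau)$ be the $L^2$ projection of $\tau^{r+1}$ onto polynomials of degree at most $r$.

Let $G=f(\tau)+Y$. Here $Y$ is independent of $\tau$, has a smooth compactly supported density, and has mean zero and variance $\mathbb E(\tau^{r+1}-f(\tau))^2>0$. Then
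$$\mathbb E[\tau^aG]=\mathbb E[\tau^{a+r+1}]\quad(0\le a\le r),\qquad \mathbb E[G^2]=\mathbb E[\tau^{2r+2}].\tag{9}$$
Take all other coordinates i.i.d. and independent of $(\tau,G)$, with a smooth compactly supported density.

The shadow of a reduced monomial is $\tau^aG^bG'^{\,b'}$ times a monomial in $(t,t',u'')$, where $a+r(b+b')\le2r$. The mean of the second factor is unchanged by $S$. If $b\ne b'$, then either $b+b'=1$ and $a\le r$, or $b+b'=2$ and $a=0$. By (9), the mean of the first factor at $G'=\tau^{r+1}$ is also unchanged. Hence $\int e_i^0\psi\,d\zeta=0$.

### D.3 Exact correction

Let $\kappa=(\sigma\theta^r)^s$. For $\mathbf c\in\mathbb R^N$, define a *ridge* on the graph by the density
$$\kappa\,e^{|x|^2/2\sigma^2}\Big(1+\sum_lc_le_l^0(\zeta)\Big)\psi(\zeta)\,dz .\tag{10}$$
Fix $c_*>0$ such that the bracket lies in $[1/2,3/2]$ on $\operatorname{supp}\psi$ whenever $|\mathbf c|\le c_*$. The $z$-derivatives of (10) of order $j$ are $O(\kappa(\sigma\theta^r)^{-j})$, so its $C^s$ norm is bounded. It is supported in $\{\sigma\le|x|\le C\sigma\}$.

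Add the background $\mu_0=\eta|x|_0^m\nu$, with $\eta$ a small constant. The posterior means of all the $e_i$ vanish exactly when
$$\int e_i\Big(1+\sum_lc_le_l^0\Big)\psi\,d\zeta=-\beta_i,\qquad \beta_i=\frac1{\kappa\sigma^k\theta^r}\int e_i\,e^{-|x|^2/2\sigma^2}d\mu_0 .\tag{11}$$
By D.2, the matrix of this linear system is within $O(\theta)$ of a fixed positive definite Gram matrix, and $\int e_i\psi\,d\zeta=O(\theta)$. For small $\theta_0$, there is a unique solution, and $|\mathbf c|\le C(\theta+|\beta|)$.

On the graph (8), both $\xi$ and $\xi'$ are polynomials in $u$ with bounded coefficients. Since $e_i$ has weight at most $n$, we get $|e_i|\le C\theta^{-n}(1+|u|)^C$ there. Therefore
$$|\beta|\le C\eta\,\frac{\sigma^{k+m}\theta^{-2r}}{\sigma^{k+s}\theta^{r(s+1)}}=C\eta\,\sigma^{m-s}\theta^{-r(s+3)}\le C\eta\,\theta_0^{-r(s+3)}.\tag{12}$$

Choose $\theta_0$ and then $\eta$ so small that $|\mathbf c|\le c_*/2$. The sum of the ridge and the background has total mass bounded above and below. Its normalization $\mu$ thus belongs to $\mathcal C(s,m)$ for large $K$, and it has the same $n$-jet as $S_\#\mu$.

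The estimate (12) with $e_i$ replaced by $1$ shows that the ridge carries a fixed fraction of the posterior. Let $\omega$ be the law of $z$ when $\zeta\sim\psi$. It is invariant under $t\leftrightarrow t'$, so both posteriors dominate $c\,\omega$. On its support,
$$\partial_{z_1}(g-g')=2\epsilon,\qquad g-g'=2\sigma\epsilon\theta^r(G-\tau^{r+1})=O(\sigma\epsilon).$$
By (6), $\mathcal R_n(\sigma)\ge c\epsilon\ge c\sigma^\gamma$. $\square$

### D.4 Fixed laws: proof of Theorem 4.1(b,c)

Take $\theta=\sigma$, so that $\epsilon=1$. In unscaled coordinates, (8) no longer depends on $\sigma$. The tangent planes of $\mathcal M$ and $S\mathcal M$ at the origin are $x_{k+1}=\pm z_1$. Their projectors are at distance $1$.

Place one ridge (10) at each of a sequence of scales $\sigma_j$, with height $\kappa_j$ and coefficient vector $\mathbf c^{(j)}$. Use the following heights and backgrounds:

- For (b), take $\kappa_j=\sigma_j^{(r+1)s}$ and $\mu_0=\eta|x|_0^{m^*}\nu$.
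- For (c), take $\kappa_j=\sigma_j^{(r+1)j}$ and $\mu_0=e^{-1/|x|_0^2}\nu$.

At noise level $\sigma_j$ we must solve (11), where $\beta$ now includes the other ridges. The background contributes $O(\eta)$ in case (b), by the middle expression in (12). In case (c) it contributes at most $\sigma_j^{-C_j}e^{-1/\sigma_j}$, where $C_j$ does not depend on the scales.

Ridge $i\ne j$ contributes an affine function of $\mathbf c^{(i)}$. Its coefficients are at most
$$\sigma_j^{-C_j}e^{-\sigma_i^2/2\sigma_j^2}\quad(i<j),\qquad\qquad \sigma_j^{-C_j}\sigma_i^k\quad(i>j).$$
Given $\delta>0$, choose the scales inductively so that $\sigma_j\le\delta2^{-j}$, the ridges have disjoint supports, and these bounds are at most $\delta2^{-\max(i,j)}$. In case (c), also make each background contribution at most $\delta$.

Solving the $j$th system for $\mathbf c^{(j)}$, with the other vectors held fixed, defines a map on sequences. For small $\delta$ and $\eta$, it is a contraction of $\{\sup_j|\mathbf c^{(j)}|\le c_*\}$ into itself. Its fixed point solves all the systems simultaneously.

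In case (b), the ridges have disjoint supports and uniformly bounded $C^s$ norms. Their derivatives of order less than $s$ are summable in supremum norm. Their sum therefore has bounded $C^s$ norm. In case (c), the order-$N$ derivatives of ridge $j$ are $O_N(\sigma_j^{(r+1)(j-N)})$, so the sum is $C^\infty$ and flat at the origin.

In both cases the density vanishes only at the origin. The normalized law and its image under $S$ are the required pair. $\square$

## E The remaining lower bounds

Sections E.1 to E.3 treat $m<s$.

### E.1 Reduction by symmetry

Put $L=n-\lfloor\gamma\rfloor$. By (1), $r\le\gamma\le n-1$. Hence $1\le L\le r$ and $\gamma\ge n-L\ge L$. If $L\ge2$, taking $j=\lfloor\gamma\rfloor+1$ in (1) also gives
$$\gamma\ge L-1+\Delta.\tag{13}$$

Since $k\ge n$, we can name $n$ of the coordinates of $u$ as $t_2,\dots,t_L$ and $u'_1,\dots,u'_{n+1-L}$. Let $h=\prod_iu_i'$ and let $\eta$ be a small constant. Define $\mathcal M$ near the origin by
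$$v=\sum_{l=2}^L\sigma^{l-1}t_l^{\,l}+\eta\sigma^\gamma h.\tag{14}$$
The unscaled coefficients are bounded because $\gamma\ge n-L$.

Let $\chi$ be an even cutoff with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $\chi_R(u)=\prod_j\chi(u_j/R)$, where $R=1/\sigma$ if $s\ge n+1$ and $R=1$ otherwise. We seek a law of the form
$$\mu\propto\mu_0+\sigma^{m_0}h\,\Psi(u)\chi_R(u)\,dz,\qquad \mu_0=(\sigma^2+|x|_0^2)^{m_0/2}\nu,\tag{15}$$
where $\Psi$ is a polynomial that is even in each $u_i'$.

Let $S$ change the sign of $u_1'$. The measure (15) is invariant under simultaneous sign changes of any two of the $u_i'$. An $S$-odd monomial therefore has posterior mean zero unless it is odd in every $u_i'$. It remains to annihilate $hP$, for every $P$ of degree at most $L-1$ that is even in each $u_i'$.

These conditions read $\Lambda(P)+\langle P,\Psi\rangle=0$, where
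$$\Lambda(P)=\sigma^{-k-m_0}\int hP\,e^{-|x|^2/2\sigma^2}d\mu_0,\qquad \langle P,\Psi\rangle=\int P\,\Psi\,h^2e^{-v^2/2}\,d\Gamma_R .$$
Here $d\Gamma_R=\chi_Re^{-|u|^2/2}du$ is a product measure, and $v$ is given by (14).

If $L=1$, then $P$ is constant and $\Lambda(P)=0$ by oddness, so we take $\Psi=0$. In E.2 we assume $L\ge2$.

### E.2 A graded correction

Use the chain with $\xi=v$, $\theta=\sigma$ and $J=L-1$, treating $t_L$ as a free variable. By Lemma C.1, it suffices to consider formal combinations $P$ of reduced monomials of weight at most $L-1$ that are even in each $u_i'$.

Write $P=\sum_{i=0}^{L-1}P_i$. The block $P_i$ collects the monomials whose highest chain factor is $G_i$, and $P_0$ collects those with none. Let $N_i$ be the Euclidean norm of the coefficients of $P_i$, and put
$$\|P\|_*=\max_i\sigma^{-i}N_i .$$
On the graph,
$$G_i=\sum_{l=i+1}^L\sigma^{l-1-i}t_l^{\,l}+\eta\sigma^{\gamma-i}h=t_{i+1}^{\,i+1}+O\big(\sigma(1+|u|)^C\big).\tag{16}$$

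If the last term of (14) is deleted, the integral defining $\Lambda(P)$ over $\{|z|\le\sqrt k\}$ vanishes by oddness. Since $\partial_vG_i=\sigma^{-i}$, the mean value theorem and (16) give
$$|\Lambda(P)|\le C\eta\sigma^\gamma\|P\|_* .\tag{17}$$

**Lemma E.1.** *For each $P\ne0$ there are an index $i$ and a polynomial $\psi(u)$ such that $\langle P,\sigma^{-i}\psi\rangle\ge c\|P\|_*$. The polynomial $\psi$ is even in each $u_j'$, has bounded coefficients, and has degree at most $2L-1-i$. The constants are independent of $\sigma$, $R$ and $\eta\le1$.*

*Proof.* Let $B$ be a large constant, and choose $i$ to maximize $(B\sigma)^{-i}N_i$. Obtain $P_i^0(u)$ from $P_i$ by replacing every $G_l$ with $t_{l+1}^{\,l+1}$. Distinct monomials remain distinct, by Lemma C.1 and because the explicit exponent of $t_L$ is less than $L$.

A monomial of $P_i$ has at most $L-i$ chain factors. The degree of its replacement is its weight plus the number of those factors. Hence $\deg P_i^0\le2L-1-i$.

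If $i=0$, put $\psi=P_0^0/N_0$. If $i\ge1$, obtain $\psi$ from $P_i^0/N_i$ by subtracting its orthogonal projection onto polynomials of degree at most $i$ in the single variable $t_{i+1}$. The projection uses the corresponding factor of $\Gamma_R$, so it is bounded uniformly in $R\ge1$. It preserves the degree bound and the parities in $u'$.

For $i\ge1$, every monomial of $P_i^0$ has $t_{i+1}$-exponent greater than $i$, so the subtraction leaves its coefficient unchanged. In both cases $\psi$ has coefficient norm at least one. By (16) and orthogonality,
$$\langle P_i,\psi\rangle=N_i\int\psi^2h^2\,d\Gamma_R+O(\sigma N_i)\ge cN_i .$$

For $j>i$, the choice of $i$ gives $|\langle P_j,\psi\rangle|\le CN_j\le CB\sigma N_i$.

For $j<i$, delete the term $\sigma^it_{i+1}^{\,i+1}$ from (14). This changes $\langle P_j,\psi\rangle$ by $O(\sigma^{i-j}N_j)=O(N_i/B)$. After the deletion, $P_jh^2e^{-v^2/2}$ is a polynomial of degree at most $i$ in $t_{i+1}$. Its integral against $\psi$ is therefore zero.

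Take $B$ large and then $\sigma$ small. We get $\langle P,\psi\rangle\ge cN_i$, and $\sigma^{-i}N_i\ge B^{-L}\|P\|_*$. $\square$

Consider the functionals $\langle\,\cdot\,,\sum_i\sigma^{-i}\psi_i\rangle$, where each $\psi_i$ obeys the parity, degree and coefficient bounds of Lemma E.1. They form a compact convex set whose support function is at least $c\|P\|_*$. By separation, this set contains the dual ball of radius $c$.

By (17), all the equations $\Lambda(P)+\langle P,\Psi\rangle=0$ are then solved by some
$$\Psi=\sum_{i=0}^{L-1}\sigma^{\gamma-i}\psi_i,\qquad\deg\psi_i\le2L-1-i,$$
in which each $\psi_i$ has coefficients $O(\eta)$.

### E.3 Admissibility and separation

For $L\ge2$, the $i$th correction term in (15) is $\sigma^{E_i}h\psi_i\chi_R$, where $E_i=m_0+\gamma-i\ge m_0$. By (13) and the degree bound,
$$E_i\ge\min\{s,n+1\}+L-1-i,\qquad \deg(h\psi_i)\le n+L-i .$$

If $s\ge n+1$, then $E_i\ge\deg(h\psi_i)$. The term is a fixed cutoff times a polynomial in $z$ with bounded coefficients. Its absolute value is at most $C\eta(\sigma+|z|)^{E_i}\le C\eta(\sigma+|z|)^{m_0}$.

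If $s<n+1$, then $E_i\ge s$ and the term is supported in $[-\sigma,\sigma]^k$. Its $C^s$ norm is $O(\sigma^{E_i-s})$, and its absolute value is at most $C\eta\sigma^{m_0}$.

For small $\eta$, the unnormalized measure in (15) therefore lies between $\mu_0/2$ and $3\mu_0/2$, and its density is bounded in $C^s$. Since $m_0\le m$, we have $\mu\in\mathcal C(s,m)$ for large $K$. The same holds when $L=1$ and $\Psi=0$.

The laws $\mu$ and $S_\#\mu$ have the same $n$-jet. Both posteriors of $u$ dominate a multiple of the uniform law on $[-1,1]^k$. Their graphs satisfy
$$g-g'=2\eta\sigma^{\gamma+1}h(u),\qquad \nabla g-\nabla g'=2\eta\sigma^\gamma\nabla h(u).$$
Now (6) gives $\mathcal R_n(\sigma)\ge c\sigma^\gamma$. This completes the proof of Theorem 4.2. $\square$

### E.4 Proof of Proposition 5.2

Apply C.1 to $g(z)=z_1^2+\alpha\sigma z_1+\beta\sigma^2$, with $(\alpha,\beta)$ near $(1,-1)$. Take $\mu\propto(x_1-\sigma)^2\nu$. By symmetry, $0$ is a regular value of $x_1$ on $\mathcal M_0$. Hence $\mu\in\mathcal C(s,2)$ uniformly for small $\sigma$, and the query $0$ is admissible.

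Let $S$ send $v$ to $-v$. Since $\mu$ is symmetric in $z_2,\dots,z_k$, the only $S$-odd moments to annihilate are those of $v$ and $vu_1$. Divide their unnormalized posterior integrals by $(2\pi)^{k/2}\sigma^{k+3}$. The resulting continuous function of $(\alpha,\beta)$ converges locally uniformly to
$$\mathbb E\big[(N-1)^2(N^2+\alpha N+\beta)\,(1,N)\big]=(4-2\alpha+2\beta,\ -6+4\alpha-2\beta),\qquad N\sim\mathcal N(0,1).$$
This affine map is invertible and vanishes at $(1,-1)$. Brouwer's theorem gives exact zeros $(\alpha_\sigma,\beta_\sigma)\to(1,-1)$.

For these parameters, $\mu$ and $S_\#\mu$ have the same $2$-jet. The nearest points to the query have $|z|=O(\sigma^2)$, and the two slopes there are $\pm(1+o(1))\sigma$. The tangent projectors thus differ by $(2+o(1))\sigma$. Every estimator errs by at least half this amount on one of the two laws. $\square$
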